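# A square-root law for dual tests of random utility models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koida and Shirai (2024) claim that a stochastic demand system $\pi$ on $J$ linear budgets is consistent with a random utility model exactly when $\Xi\pi\ge\mathbf 1$, for a certain binary matrix $\Xi$. The condition is necessary but not sufficient. This paper determines how much it, or any strengthening of the same form, can certify. The dual test of order $k$ imposes every valid inequality $\xi\cdot\pi\ge b$ with nonnegative integer coefficients and $b\le k$; order one is their condition. Rationality is measured by the largest average Houtman–Maks score of a population generating $\pi$. For $1\le k\le J$, passing the test guarantees a score of $\frac12\lfloor\sqrt{kJ}\rfloor$ out of $J$. This is optimal up to a constant factor when the number of commodities may grow with $J/k$. With three commodities, the score can be $O(J^{4/5})$ under $\Xi\pi\ge\mathbf 1$, and for a small constant $\delta>0$ it can be at most $(1-\delta)J$ under the test of order $\lfloor\delta J\rfloor$.

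## 1 Introduction

Kitamura and Stoye (2018) (KS below) describe the stochastic demand systems consistent with a random utility model (RUM) as the convex hull of the rational deterministic choice patterns. Koida and Shirai (2024) propose a description of this polytope by inequalities. For each subfamily of budgets, they add up the probabilities of the choices lying outside all the other budget sets of the subfamily, and require the sum to be at least one. Their Theorem 1 asserts that this system, $\Xi\pi\ge\mathbf 1$, characterizes RUMs. Their Theorem 2 reads the maximal share of rational consumers from $\Xi\pi$.

Both assertions fail with three budgets and three commodities (Example 1 below). A small counterexample leaves two hopes, however. The condition might be approximately sufficient, and it might become nearly exact once inequalities with right-hand sides $2,3,\dots$ are added. This paper shows how far these hopes can be met.

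We say that $\pi$ passes the *dual test of order $k$* if it obeys every inequality $\xi\cdot\pi\ge b$ that holds for all RUMs, has nonnegative integer coefficients, and has $b\le k$. The number of inequalities is not limited. Let $H(\pi)$ be the average number of mutually consistent choices per consumer in the most favorable population generating $\pi$. Our main result is that, when the number of commodities is unrestricted,

$$\inf\{H(\pi):\pi\text{ is a system on }J\text{ budgets passing the test of order }k\}=\Theta(\sqrt{kJ}),\qquad 1\le k\le J.$$

Thus the condition of Koida and Shirai does certify something, namely about $\sqrt J$ rational choices out of $J$. No test of order $o(J)$ certifies a fixed positive share of them, whereas a test whose order is a large multiple of $J$ certifies almost all. We also give examples with a fixed number of commodities, including three. Their exponents are not shown to be optimal.

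The closest earlier work concerns Bayesian networks. The rows of $\Xi$ are the cluster inequalities of Jaakkola, Sontag, Globerson and Meila (2010), which are known not to describe the convex hull of acyclic structures. The inequality behind Example 1 appears in Cussens, Järvisalo, Korhonen and Bartlett (2017, Section 3.2), so that example is only a translation. The contribution here is the size of the error at every order, and its realization on linear budgets. Smeulders, Cherchye and De Rock (2021) show that exact testing is NP-hard, while our bounds are unconditional and concern approximation. Chang, Saito and Zhu (2026) use Koida and Shirai's notion of undominated patches to obtain an exact network-flow characterization. It has auxiliary variables, so our bounds do not apply to it.

On the technical side, grading inequalities by their right-hand side follows the notion of pitch in Bienstock and Zuckerberg (2004). Random structures that are consistent locally but not globally go back to Erdős (1962), and Arora, Bollobás, Lovász and Tourlakis (2006) use them against whole classes of linear programs. Deb and Pai (2014) and Boodaghians and Vetta (2015) realize prescribed revealed preference graphs by prices and bundles.

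Section 2 sets up the model and the index $H$. Section 3.1 states the square-root law, Section 3.2 gives the small counterexample, and Section 3.3 contains the proofs. Section 4 treats a fixed number of commodities in the same order, and Section 5 concludes. One probabilistic lemma is proved in the Appendix.

## 2 Rationalizability and its measurement

There are $n$ commodities and $J$ budgets $B_j=\{y\in\mathbb R^n_+:p_j\cdot y=1\}$, $j\in[J]=\{1,\dots,J\}$, with distinct prices $p_j\in\mathbb R^n_{++}$. As in Koida and Shirai (2024), intersections of budgets have probability zero. The rest of $B_j$ is divided into *patches* $B_{ji}$, on each of which the set
$$D_{ji}=\{l:p_l\cdot y<1\}$$
is constant. Different patches of $B_j$ have different sets. There are $I$ patches in all. A *stochastic demand system* $\pi=(\pi_{ji})$ consists of one probability vector on the patches of each budget.

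A *behavioral type* $a\in\{0,1\}^I$ chooses one patch from each budget. Draw an arc $j\to l$ when $a_{ji}=1$ and $l\in D_{ji}$, which means that the choice from $B_l$ is revealed preferred to the choice from $B_j$. The type is *rational* if there is no directed cycle. Let $\mathcal A^*$ be the set of rational types.

**Theorem 0** (KS, Theorem 3.1). *A stochastic demand system is generated by a distribution of increasing utility functions, or is* rationalizable, *if and only if it lies in $\operatorname{conv}\mathcal A^*$.*

For $L\subset[J]$, the patch $B_{ji}$ is *undominated in $L$* if $j\in L$ and $D_{ji}\cap L=\emptyset$. Let $\xi^L$ be the indicator vector of these patches. The rows of $\Xi$ are the vectors $\xi^L$ with $|L|\ge2$.

**Definition 1.** For a positive integer $k$, the system $\pi$ *passes the dual test of order $k$* if
$$\xi\cdot\pi\ \ge\ \min\Big\{k,\ \min_{a\in\mathcal A^*}\xi\cdot a\Big\}\qquad\text{for every }\xi\in\mathbb Z_+^I. \tag{1}$$

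Taken over all $k$, these conditions are a form of the axiom of McFadden and Richter (1990).

Following Houtman and Maks (1985), let $h(a)$ be the largest size of a set of budgets within which $a$ has no cycle.

**Definition 2.** $H(\pi)$ is the maximum of $\sum_a\tau_ah(a)$ over all distributions $\tau$ on behavioral types with $\sum_a\tau_aa=\pi$.

We will repeatedly build types by *peeling*. Starting from $L=[J]$, assign to some $j\in L$ a patch undominated in $L$, delete $j$ from $L$, and repeat. Whatever is assigned later, no peeled budget lies on a cycle. Indeed, the first peeled budget on a cycle would have an arc to a budget still in $L$.

**Lemma 1.** *(a) $\pi$ passes the dual test of order one if and only if $\Xi\pi\ge\mathbf 1$.*

*(b) $H(\pi)=\max_{\rho\in\operatorname{conv}\mathcal A^*}\sum_{j,i}\min\{\pi_{ji},\rho_{ji}\}$.*

By (b), $J-H(\pi)$ is the total variation distance from $\pi$ to the nearest RUM, summed over budgets.

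*Proof.* (a) Every rational type has $\xi^L\cdot a\ge1$ for nonempty $L$, so (1) implies $\Xi\pi\ge\mathbf 1$. Conversely, let $\xi\in\mathbb Z^I_+$ satisfy $\xi\cdot a\ge1$ on $\mathcal A^*$. Peeling with patches on which $\xi$ vanishes must then get stuck at a nonempty set $L$. Hence $\xi\ge\xi^L$, and $\xi\cdot\pi\ge\xi^L\cdot\pi\ge1$. The last inequality is automatic if $|L|=1$.

(b) Let $\rho$ be the mean of a random rational type $a'$. We can couple $a'$ with a random type $a$ of mean $\pi$ so that they agree on $B_j$ with probability $\sum_i\min\{\pi_{ji},\rho_{ji}\}$. There is no cycle of $a$ among the budgets where they agree. This proves "$\ge$".

For "$\le$", it is enough to show that a type $a$ with no cycle within $S$ agrees on $S$ with some rational type. We build that type by peeling. If the remaining set $L$ meets $S$, take $j\in L\cap S$ whose patch under $a$ is undominated in $L\cap S$, and take $y$ in that patch. Otherwise take any positive $y$. Patches are relatively open, so we may assume that the numbers $p_l\cdot y$ are distinct. Let $l$ minimize $p_l\cdot y$ over $L$, and assign to $l$ the patch containing $y/(p_l\cdot y)$. This patch is undominated in $L$. If $l\in S$, then $l=j$ and the patch is the one chosen by $a$. ∎

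## 3 What a dual test certifies

### 3.1 The square-root law

The first result is a valid substitute for the sufficiency claim of Koida and Shirai.

**Theorem 1.** *For any number of commodities and any $J$ budgets, suppose that $\pi$ passes the dual test of order $k$.*

*(a) If $k\le J$, then $H(\pi)\ge\frac12\lfloor\sqrt{kJ}\rfloor$.*

*(b) If $k\ge J$, then $H(\pi)\ge(1-1/\lfloor k/J\rfloor)J$.*

The second result shows that part (a) cannot be improved beyond its constant.

**Theorem 2.** *There is a constant $m_0$ with the following property. Whenever $m=\sqrt{J/k}\ge m_0$, there are $J$ budgets with at most $m\ln m$ commodities and a stochastic demand system $\pi$ such that*

*(a) $\pi$ passes the dual test of order $k$;*

*(b) $\pi$ is rationalizable on every subfamily of at most $\sqrt{kJ}/(3\ln m)$ budgets;*

*(c) $H(\pi)\le42\sqrt{kJ}$.*

If $m<m_0$, every system has $H(\pi)\le J<m_0\sqrt{kJ}$. The two theorems therefore give the order $\sqrt{kJ}$ throughout $1\le k\le J$.

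Part (b) rules out another repair. One may supplement $\Xi\pi\ge\mathbf 1$ with the exact test of KS on all subfamilies of size up to a constant times $\sqrt J/\ln J$, and still certify only $O(\sqrt J)$ choices. Note also that Koida and Shirai's formula gives a maximal rational share of one for these systems, while the true value is at most $H(\pi)/J$.

### 3.2 A numerical example

**Example 1.** Take the budgets of Example 4 in Koida and Shirai (2024), with $p_1=(\frac12,\frac14,\frac14)$, $p_2=(\frac14,\frac12,\frac14)$ and $p_3=(\frac14,\frac14,\frac12)$. Each budget has four patches. The patch $B_{j1}$ lies below both other budgets, and $B_{j4}$ lies above both. Let
$$\pi=\left(\tfrac12,0,0,\tfrac12;\ \tfrac12,0,0,\tfrac12;\ \tfrac12,0,0,\tfrac12\right)^t .$$
Then $\Xi\pi=(\frac32,1,1,1)^t\ge\mathbf 1$. However, any two of the patches $B_{j1}$ form a cycle, so every RUM obeys
$$\sum_{j=1}^3(\pi_{j2}+\pi_{j3}+\pi_{j4})\ge2. \tag{2}$$
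Here the left side is $3/2$, and $\pi$ is not rationalizable.

Inequality (2) also locates the gap in their proof, which omits the nonnegativity constraints when computing the Chvátal closure. Add the three pairwise inequalities and the six constraints $\pi_{j2},\pi_{j3}\ge0$, all with weight $\frac12$. This gives (2) with right side $3/2$, which rounds up to $2$.

### 3.3 Local rationality and the proofs of Theorems 1 and 2

#### Proof of Theorem 1

By Lemma 1(b) and the minimax theorem,
$$H(\pi)=\min_{w\in[0,1]^I}\Big\{w\cdot\pi+\max_{a\in\mathcal A^*}(\mathbf 1-w)\cdot a\Big\}.$$
Fix a minimizer $w$ and put $\mu=w\cdot\pi$.

(a) Let $t=\lfloor\sqrt{kJ}\rfloor\le J$. The patches with $w_{ji}\ge\frac12$ have total probability at most $2\mu$. Hence there are $t$ budgets on which their total probability is at most $2\mu t/J$. Let $\xi$ be the indicator of these patches on these $t$ budgets.

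If $2\mu t/J\ge k$, then $H(\pi)\ge\mu\ge kJ/(2t)\ge t/2$. Otherwise $\xi\cdot\pi<k$, and (1) gives a rational type $a$ with $\xi\cdot a\le\xi\cdot\pi\le2\mu$. Then $(\mathbf 1-w)\cdot a\ge(t-2\mu)/2$, and again $H(\pi)\ge t/2$.

(b) Let $Q=\lfloor k/J\rfloor$ and $\xi_{ji}=\lceil Qw_{ji}\rceil$. Every type has $\xi\cdot a\le QJ\le k$, so (1) yields
$$Q\mu+J\ge\xi\cdot\pi\ge\min_{a\in\mathcal A^*}\xi\cdot a\ge Q\min_{a\in\mathcal A^*}w\cdot a.$$
Thus $H(\pi)=\mu+J-\min_{a\in\mathcal A^*}w\cdot a\ge J-J/Q$. ∎

#### Designs

We construct our examples combinatorially and find prices afterward. A *design* gives each $j\in[J]$ a finite list of *options* and a probability distribution on that list. Each option of $j$ carries a set $D\subset[J]\setminus\{j\}$, and $\mathbf D_j$ denotes the resulting random set. A *selection* picks one option for each $j$, and defines arcs as before. Put
$$U(L)=\sum_{j\in L}\Pr(\mathbf D_j\cap L=\emptyset).$$
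A design is *rational on $L$* if some random selection on $L$ has the prescribed marginals and never has a cycle within $L$.

A family of budgets *realizes* the design if the set of each option of $j$ equals $D_{ji}$ for some patch $B_{ji}$. We then obtain a system $\pi$, with $\xi^L\cdot\pi=U(L)$.

Suppose that each $j$ has a distinguished *empty option*, with $D=\emptyset$ and probability $\varepsilon$. Suppose also that no choice among the other options is acyclic on more than $\alpha$ budgets. In any population generating $\pi$, the score of a consumer is at most $\alpha$ plus the number of her choices that correspond to none of the other options. Therefore
$$H(\pi)\le\varepsilon J+\alpha. \tag{3}$$

**Lemma 2.** *Let $z_1,\dots,z_J\in\mathbb R^n$ be distinct and let $d\in\mathbb R^n$. Suppose that for each option of each $j$, with set $D$, there is an affine function $f$ such that $\nabla f\cdot d>0$, $f(z_j)=0$, $f(z_l)<0$ for $l\in D$, and $f(z_l)>0$ for all other $l$. Then the design is realized with $n$ commodities.*

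*Proof.* Choose a basis $d_1,\dots,d_n$ so close to $d$ that $v_f=(\nabla f\cdot d_1,\dots,\nabla f\cdot d_n)$ is positive for each of the finitely many $f$. Let $p_j$ be the coordinate vector of $z_j$ in this basis, plus a common vector that makes all $p_j$ positive. For an option of $j$ we have $(p_l-p_j)\cdot v_f=f(z_l)$. So $v_f/(p_j\cdot v_f)$ lies in a patch of $B_j$ whose set is $D$. ∎

**Lemma 3.** *A design is rational on $L$ if*
$$\sum_{j\in S}\mathbb E|\mathbf D_j\cap S|\le|S|/2\qquad\text{for every }S\subset L. \tag{4}$$

*Proof.* We use induction on $|L|$, the empty case being trivial. Averaging over $j\in L$ and using (4), we find $j$ with
$$\mathbb E|\mathbf D_j\cap L|+\sum_{l\in L}\Pr(j\in\mathbf D_l)\le1.$$
Take the random selection on $L\setminus\{j\}$ given by induction, and let $F$ be the event that it has an arc into $j$. The display gives $\Pr(F)\le\Pr(\mathbf D_j\cap L=\emptyset)$. We can therefore draw the option of $j$, with the correct distribution, so that $\mathbf D_j\cap L=\emptyset$ whenever $F$ occurs. No cycle within $L$ then passes through $j$. ∎

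The next lemma lets us verify all the inequalities in (1) without listing them.

**Lemma 4.** *Let $r\ge0$. Suppose that a design is rational on every $L$ with $|L|\le r$, and that $U(L)\ge k$ whenever $|L|>r$. Assign a patch of $B_j$ to each option of $j$, in such a way that acyclic selections become rational types. Then the resulting system $\pi$ passes the dual test of order $k$.*

*Proof.* Let $\xi\in\mathbb Z_+^I$ satisfy $\xi\cdot\pi<k$, and regard $\xi$ as a cost on options. The options with positive cost have total probability less than $k$. Hence, while the remaining set $L$ has more than $r$ elements, some option undominated in $L$ costs nothing. Peel with such options until $|L|\le r$.

Complete the selection with the random acyclic selection on $L$. This gives a random rational type with expected cost at most $\xi\cdot\pi$. Thus $\min_{a\in\mathcal A^*}\xi\cdot a\le\xi\cdot\pi$, which is (1). ∎

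#### Proof of Theorem 2

Put
$$s=\sqrt{kJ}=J/m=km,\qquad r=\frac{s}{3\ln m},\qquad \Delta=\lfloor\tfrac14m\ln m\rfloor,\qquad K=\lceil m^2\rceil,\qquad t=\lceil20s\rceil .$$
The following lemma is proved in the Appendix.

**Lemma 5.** *If $m$ exceeds an absolute constant, there are sets $E_{ji}\subset[J]\setminus\{j\}$, for $j\in[J]$ and $i\in[K]$, each of size at most $\Delta$, such that*

*(i) $\sum_{j\in L}\sum_i|E_{ji}\cap L|\le K|L|/2$ whenever $|L|\le r$;*

*(ii) at least $2Kk$ pairs $(j,i)\in L\times[K]$ have $E_{ji}\cap L=\emptyset$ whenever $r<|L|\le s$;*

*(iii) there are no disjoint sets $S,T$ of size $t$ such that every $j\in S$ has some $E_{ji}$ disjoint from $T$.*

Give each $j$ an empty option with probability $1/m$, and options $E_{j1},\dots,E_{jK}$ with probability $(1-1/m)/K$ each.

To realize this design we use the moment curve, a standard device for sparse sign patterns (cf. Alon, Frankl and Rödl, 1985). Let $n=2\Delta+2\le m\ln m$ and $z_j=(j,j^2,\dots,j^n)$. For an option of $j$ with set $D$, the polynomial
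$$(x-j)^{2(\Delta+1-|D|)}\prod_{l\in D}\big((x-l)^2-\tfrac14\big)$$
is monic of degree $n$. It vanishes at $j$, is negative on $D$, and is positive at all other integers. It is an affine function of $(x,\dots,x^n)$, so Lemma 2 applies with $d=(0,\dots,0,1)$.

By (i) and Lemma 3, the design is rational on all sets of size at most $r$. This proves (b).

If $r<|L|\le s$, then (ii) gives $U(L)\ge2k(1-1/m)\ge k$. If $|L|>s$, the empty options give $U(L)\ge|L|/m>k$. Lemma 4 now proves (a).

Finally, suppose that a choice among the options $E_{ji}$ is acyclic on $2t$ budgets. Order these budgets so that no arc points to a later one. The first $t$ and the last $t$ contradict (iii). Hence (3) gives $H(\pi)\le s+2t\le42s$, which is (c). ∎

## 4 A fixed number of commodities

### 4.1 The error in low dimensions

In Theorem 2 the number of commodities grows with $J/k$. With two commodities there is no error at all, because the pairwise inequalities already imply rationalizability (see Hoderlein and Stoye, 2015). A third commodity changes this.

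**Theorem 3.** *There are absolute constants $C,\delta>0$ such that each of the following exists on some family of $J$ budgets with three commodities.*

*(a) For every $J\ge2$, a system with $\Xi\pi\ge\mathbf 1$ and $H(\pi)\le12J^{4/5}$.*

*(b) For every $J\ge2$ and $k\ge1$, a system passing the dual test of order $k$ with $H(\pi)\le CJ^{10/11}k^{6/11}$.*

*(c) For every sufficiently large $J$, a system passing the dual test of order $\lfloor\delta J\rfloor$ with $H(\pi)\le(1-\delta)J$.*

So with three commodities, no test of order $o(J^{1/6})$ certifies a fixed positive share of choices. To certify all but $o(J)$ choices, the order must be at least proportional to $J$. By Theorem 1(b), any order with $k/J\to\infty$ is enough.

For the original condition, a large fixed number of commodities brings the exponent arbitrarily close to the value $1/2$ of Theorem 1.

**Theorem 4.** *For every even $n\ge6$ and every $J\ge2$, there is a system on $J$ budgets with $n$ commodities such that $\Xi\pi\ge\mathbf 1$ and*
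$$H(\pi)\le33\,n\,J^{\frac12+\frac1{n-2}}.$$

All these examples persist with more commodities, as one sees by appending zero coordinates in Lemma 2.

### 4.2 A numerical example

**Example 2.** Let $u_1,\dots,u_J\in\mathbb R^3$ be distinct unit vectors orthogonal to $\mathbf 1=(1,1,1)$, and put
$$p_j=\mathbf 1+u_j,\qquad y_j^+=(\mathbf 1+u_j)/4,\qquad y_j^-=(\mathbf 1-u_j)/2.$$
Both bundles lie on $B_j$. The first is below every other budget, and the second is above every other budget. Give $y_j^+$ probability $1/(k+1)$ and $y_j^-$ the rest.

On any $k+1$ budgets, this system is generated by $k+1$ rational consumers, each choosing $y_j^+$ on a different budget. Larger families have $U(L)\ge k$. By Lemma 4, the test of order $k$ is passed.

A rational type chooses at most one $y_j^+$. So for $J\ge k+2$ the test of order $k+1$ is failed, since $(k+2)k/(k+1)<k+1$. For $k=1$, (3) gives $H(\pi)\le J/2+1$. Theorem 3(a) drives this share to zero by superposing many such families of mutually inconsistent choices.

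### 4.3 The proofs of Theorems 3 and 4

#### Proof of Theorem 3(a) and (b)

We use Erdős's grid configuration from incidence geometry. Let $W=\lceil\sqrt J\rceil$ and choose distinct points $x_1,\dots,x_J\in[W]^2$. For a positive integer $R$, let $V$ be the set of coprime pairs in $[R]^2$, and let $K=|V|$. No two vectors in $V$ are parallel. Since $\sum_{p\text{ prime}}p^{-2}<\frac12$, we have $R^2/2\le K\le R^2$.

Fix a positive integer $N$. Give $j$ an empty option with probability $N/(K+N)$. For each $v\in V$, give it an option with probability $1/(K+N)$ and set
$$\{l\ne j:v\cdot x_l\le v\cdot x_j\}.$$

Apply Lemma 2 with $z_j=(x_j,\|x_j\|^2)\in\mathbb R^3$ and $d=(1,1,5W)$. For the empty option and option $v$, use respectively
$$\|x-x_j\|^2\qquad\text{and}\qquad v\cdot(x-x_j)-\frac{\|x-x_j\|^2}{5W^2}.$$
Both are affine in $(x,\|x\|^2)$. They have the required signs, because at $x=x_l\ne x_j$ the inner product is an integer and the subtracted term lies in $(0,1)$. Their derivatives along $d$ are at least $W$ and $2-1/W$, respectively.

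Two budgets that use the same $v$ and have the same value of $v\cdot x_j$ form a cycle. Each $v$ gives at most $2RW$ values. Hence (3) yields
$$H(\pi)\le\frac{JN}{K+N}+2RWK. \tag{5}$$

(a) Take $N=1$ and $R=\lfloor J^{1/10}\rfloor$. By (5), $H(\pi)\le8J^{4/5}+4J^{4/5}$.

Let $|L|\ge2$. If $v\cdot x_j$ has a unique minimizer $j$ in $L$, then option $v$ of $j$ is undominated in $L$. Otherwise $v$ is an inward normal of an edge of $\operatorname{conv}\{x_j:j\in L\}$. This happens for at most $|L|-1$ vectors in $V$. Indeed, if the hull is a segment, there is at most one such vector. If it is a polygon, it has at most $|L|$ edges, and their inward normals cannot all be positive. Counting the empty options as well,
$$U(L)\ge\frac{K-(|L|-1)+|L|}{K+1}=1.$$

(b) If $k>J^{1/6}$, any rationalizable system satisfies the bound with $C=1$. Otherwise take
$$R=\lceil J^{3/22}k^{2/11}\rceil,\qquad r=\max\{2k,\lceil(2kK)^{1/3}\rceil\},\qquad N=r^2.$$
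Then $K=\Theta(J^{3/11}k^{4/11})$ and $r=O(J^{1/11}k^{5/11})$, so both terms of (5) are $O(J^{10/11}k^{6/11})$. If $|L|>r$, the empty options give $U(L)\ge r^3/(K+r^2)\ge k$.

Now let $1\le|L|\le r$. For $v\in V$, let $\kappa_v$ be the largest number of members of $L$ sharing a value of $v\cdot x_j$. Each pair is tied for at most one $v$, so $\sum_v(\kappa_v-1)\le\binom r2\le N$.

Split $L$ into $\kappa_v$ groups, each free of ties for $v$. For each group, form the selection in which that group uses $v$ and the rest of $L$ uses the empty option. It has no cycle within $L$. This gives at most $K+N$ selections in all; add all-empty selections until there are exactly $K+N$. Every $j\in L$ uses every $v$ exactly once, so their uniform mixture has the prescribed marginals. The design is thus rational on $L$, and Lemma 4 applies. ∎

#### Proof of Theorem 3(c)

Put $\beta=12^{-6}/2$, $\gamma=\beta/8$ and $\varepsilon=\beta/48$. Divide the budgets into $N=\lceil\gamma J\rceil$ *switches* and $M=J-N\ge J/2$ *pointers*. Each pointer draws six switches independently and uniformly. For a suitable constant $\sigma\in(0,\gamma)$ and all large $J$, the draws can be fixed so that

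1. every set of at least $N/12$ switches contains all six draws of at least $\beta M$ pointers;
2. every set $L$ of at most $\sigma J$ budgets contains both ends of at most $3|L|/2$ draws.

For the first property, the expected number of such pointers is at least $2\beta M$. By Chernoff's bound, the property fails with probability at most $2^Ne^{-\beta M/4}$, which tends to zero. The second fails with probability at most
$$\sum_{1\le\ell\le\sigma J}\Big(\frac{eJ}{\ell}\Big)^{\ell}2^{6\ell}\Big(\frac{\ell}{\gamma J}\Big)^{3\ell/2}\le\sum_{\ell\ge1}\big(64e\gamma^{-3/2}\sigma^{1/2}\big)^\ell,$$
which is less than $\frac12$ for small $\sigma$.

*The design.* A switch is *on* with probability $\frac16$, and its set then consists of the pointers that drew it. Otherwise it is *off*, with the empty set. A pointer is *idle* with probability $\varepsilon$, with the empty set. For each of its draws $t$, it *points to* $t$ with probability $(1-\varepsilon)/6$, with set $\{t\}$. A selection is acyclic exactly when no pointer points to a switch that is on.

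Each draw inside a set contributes at most $\frac13$ to the left side of (4). By property 2 and Lemma 3, the design is rational on all sets of size at most $\sigma J$. Larger sets have $U(L)\ge\varepsilon\sigma J$.

*The budgets.* Place switch $t\in[N]$ at $(t,t^2,0)$ and pointer $u\in[M]$ at $(0,0,u)$. Write $(X,Y,Z)$ for the coordinates, and let $q_t=Y-2tX+t^2$. Use the following affine functions.

| Option | Function | Negative exactly at |
|---|---|---|
| $t$ is off | $q_t+Z$ | no budget |
| $t$ is on | $q_t-(t^2+1)Z$ | all pointers |
| $u$ points to $t$ | $q_t-\frac12-(t^2-\frac12)Z/u$ | switch $t$ and pointers $u'>u$ |
| $u$ is idle | the preceding function with $t=N+1$ | pointers $u'>u$ |

Among the $J$ points, each function vanishes only at its own budget. Lemma 2 with $d=(0,1,0)$ gives patches whose sets are those in the last column.

These sets contain the sets of the design, but the same selections are acyclic. To see this, note that arcs between pointers increase the label, so a cycle must contain a switch. That switch is on, and it is entered from a pointer that points to it. By Lemma 4, $\pi$ passes the test of order $\lfloor\varepsilon\sigma J\rfloor$.

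*The score.* Let $\delta=\min\{\varepsilon\sigma,\gamma/24\}$ and suppose that $H(\pi)>(1-\delta)J$. By Lemma 1(b), some random rational type has marginals within summed total variation distance $\delta J$ of $\pi$. Its expected number of switches that are on is at least $N/6-\delta J\ge N/8$. Hence at least $N/12$ switches are on with probability at least $1/24$.

On that event, property 1 forces at least $\beta M$ pointers to avoid all six of their pointing options. The expected number of pointers that do so is therefore at least $\beta M/24$. It is also at most $\varepsilon M+\delta J\le\beta M/48+\beta M/96$, a contradiction. ∎

#### Proof of Theorem 4

The design rests on unique-neighbor expansion, familiar from the codes of Sipser and Spielman (1996). Put
$$K=n/2,\qquad g=J^{K/(2K-2)},\qquad s=\lceil J/g\rceil,\qquad q=\lceil4s(8eJ/s)^{2/K}\rceil.$$
Then $2\le s\le2J/g$ and $J/s\le g$. Since $(J/g)g^{2/K}=g$ and $K\ge3$, we have $q\le8(8e)^{2/3}g+1\le64g$.

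Draw $2J$ independent uniform words from $[q]^K$. Within a set of words, call an entry *unique* if no other word has the same symbol in that position. Call a set of $\ell$ words, $2\le\ell\le s$, *bad* if it has fewer than $K$ unique entries.

Reveal the entries of such a set one word at a time. If $b$ entries repeat an earlier symbol in their position, then at least $\ell K-2b$ entries are unique. A bad set thus has $b>(\ell-1)K/2$. Each of the $(\ell-1)K$ entries after the first word is a repeat with conditional probability at most $\ell/q$. Hence the expected number of bad sets is at most
$$\sum_{\ell=2}^s\binom{2J}{\ell}\Big(\frac{4\ell}{q}\Big)^{(\ell-1)K/2}\le J\sum_{\ell=2}^s\Big[\frac{4eJ}{\ell}\Big(\frac{4\ell}q\Big)^{K/2}\Big]^{\ell-1}\le J.$$
The last step holds because the bracket increases in $\ell$ and is at most $\frac12$ at $\ell=s$. Fix an outcome with at most $J$ bad sets, and delete one word from each. We retain $J$ words $c_1,\dots,c_J$ with no bad set. In particular, they are distinct.

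Give $j$ an empty option with probability $1/s$. For each $i\in[K]$, give it an option with probability $(1-1/s)/K$ and set $\{l\ne j:c_{li}=c_{ji}\}$. For $2\le|L|\le s$, the unique entries give $U(L)\ge(1-1/s)+|L|/s\ge1$. For $|L|>s$, the empty options give $U(L)>1$.

Two budgets that use the same position and share its symbol form a cycle. So (3) applies with $\alpha=Kq$, giving the bound $J/s+Kq\le33ng$.

It remains to realize the design. Let $z_j=(c_{j1},c_{j1}^2,\dots,c_{jK},c_{jK}^2)\in\mathbb R^n$ and $d=(0,1,\dots,0,1)$. For the empty option and option $i$, use respectively
$$\sum_{i'}(x_{i'}-c_{ji'})^2\qquad\text{and}\qquad Kq^2(x_i-c_{ji})^2-\sum_{i'\ne i}(x_{i'}-c_{ji'})^2.$$
These are affine in $(x_1,x_1^2,\dots,x_K,x_K^2)$ and have the signs required by Lemma 2. Their derivatives along $d$ are $K$ and $Kq^2-K+1$, both positive. ∎

## 5 Conclusion

The inequalities of Koida and Shirai are the first level of a hierarchy whose limit characterizes RUMs. When the number of commodities is unrestricted, level $k\le J$ certifies on the order of $\sqrt{kJ}$ rational choices per consumer, and no more in the worst case. A violation of $\Xi\pi\ge\mathbf 1$ refutes random utility. Its satisfaction is compatible with a vanishing share of rational choices, even with three commodities.

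The exact exponent for a fixed number of commodities remains open. For three commodities and $k=1$, it lies between $1/2$ and $4/5$. It is also open whether, with three commodities, some test of order $o(J)$ certifies a fixed positive share of choices.

## Appendix

### Proof of Lemma 5

For each $(j,i)$, make $\Delta$ independent uniform draws from $[J]$, and let $E_{ji}$ be the set of values drawn other than $j$. We show that each property fails with probability tending to zero as $m\to\infty$, uniformly in $k$.

We use three standard bounds. A binomial variable $X$ with mean $\mu$ satisfies $\Pr(X\ge x)\le(e\mu/x)^x$ for $x\ge\mu$, and $\Pr(X\le\mu/2)\le e^{-\mu/8}$. For $1\le x\le J$, the set $[J]$ has at most $(eJ/x)^x$ subsets of size at most $x$.

(i) Let $1\le|L|=\ell\le r$, and put $u=2e\Delta\ell/J\le e/6<\frac12$. The number of draws made by members of $L$ that land in $L$ is binomial with mean $K\Delta\ell^2/J$. It reaches $K\ell/2$ with probability at most $u^{K\ell/2}$. There are at most $(eJ/\ell)^\ell=(2e^2\Delta/u)^\ell$ sets of size $\ell$. Hence (i) fails with probability at most
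$$\sum_{\ell\ge1}\big(2e^2\Delta\,2^{1-K/2}\big)^\ell\longrightarrow0.$$

(ii) Let $r<|L|\le s$. The events $E_{ji}\cap L=\emptyset$, for $j\in L$ and $i\in[K]$, are independent. Their common probability is at least
$$(1-1/m)^\Delta\ge e^{-2\Delta/m}\ge m^{-1/2}.$$
The expected number that occur is at least $Krm^{-1/2}=Kk\sqrt m/(3\ln m)$, which exceeds $4Kk$ for large $m$. So fewer than $2Kk$ occur with probability at most $e^{-Kk/2}$. There are at most $(em)^{km}$ sets $L$. Hence (ii) fails with probability at most
$$\exp\big(-k\,[m^2/2-m\ln(em)]\big)\longrightarrow0.$$

(iii) Fix disjoint sets $S,T$ of size $t$. Each $j\in S$ has some $E_{ji}$ disjoint from $T$ with probability at most $Ke^{-\Delta t/J}$, independently across $j$. For $m\ge20$ we have $\Delta t/J\ge5\ln m-1$, $K\le2m^2$ and $J/t\le m/20$. Hence (iii) fails with probability at most
$$\big[(eJ/t)^2Ke^{-\Delta t/J}\big]^t\le\Big(\frac{e^3}{200\,m}\Big)^t\longrightarrow0.\qquad∎$$
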